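\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[A Short Proof for Subgradient Algorithms with Step-Ranges]{A Short Convergence Proof for Incremental and Parallel Subgradient Algorithms with Step-Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hishinuma and Iiduka proved that the incremental and parallel subgradient algorithms converge to a minimizer even when each component of the objective picks its own learning rate from a prescribed range.
Their proof goes through three lemmas and two quoted facts on real sequences.
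This paper derives the theorem from one three-line estimate, which serves both algorithms.
Summed over the components and then over the iterations, the estimate gives a single inequality that yields boundedness, an optimal cluster point, and convergence of the whole sequence.
No convergence lemma is quoted, and one of the four original conditions on the ranges turns out to be unnecessary.
A short supplement gives weak convergence in a Hilbert space.
\end{abstract}
\maketitle

\section{Introduction}
In this paper, we look for a short explanation of why subgradient algorithms still converge when their learning rates are selected at run-time.
The task is to minimize a sum of nonsmooth convex functions over a closed convex set, as in the training of a support vector machine.
The incremental subgradient algorithm \cite{ism} takes one projected step for each summand in turn.
The parallel subgradient algorithm \cite{psm} takes all these steps from one point and averages the results.
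Hishinuma and Iiduka \cite{hi} let each step use any learning rate in an interval, called a \emph{step-range}, so that a line search can make the choice.
Their main theorem states that both algorithms then converge to a minimizer.

Reference~\cite{hi} first proves a distance estimate for each algorithm.
However, these estimates weight each summand by its own learning rate, so the objective function itself does not appear in them.
A third lemma recovers it by three arguments by contradiction, under the hypothesis that the ratio of the endpoints of the step-range tends to one.
A quoted lemma on almost decreasing sequences finishes the proof.

The closest other analyses use a learning rate common to all summands.
Reference~\cite{ism} proves convergence of the incremental algorithm, and it is our source for the idea of comparing the inner iterates with the first point of the cycle.
Reference~\cite[Lemma~3.1, Theorem~3.3]{rnv} makes this comparison step by step, allows noise, and concludes by the Robbins--Siegmund lemma.
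However, neither covers step-ranges or the parallel algorithm.
Reference~\cite{ohc} treats sequential steps and averaging together by string averaging.
It relies on a general theorem that assumes a bounded solution set and shows that the distance to that set vanishes.
The way we pass from one optimal cluster point to the whole sequence is the classical quasi-Fej\'er argument \cite{combettes,et}, used for subgradient methods in \cite{ais,cl}.

We claim none of these tools as new.
Our contribution is an arrangement in which most of the existing proof is no longer needed.
We remove from the bound for \emph{a single step} both the learning rate that was chosen and the point from which the step started, before anything is summed.
The learning rate is removed through the nonnegativity of the summands, a device that \cite{hi} applies at a later stage.
This arrangement has three advantages.
First, it no longer matters whether the steps are composed or averaged, so one computation covers both algorithms.
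Second, the bounds add up to the objective function itself, so the third lemma of \cite{hi} and its ratio hypothesis both disappear.
Finally, one summed inequality gives every limit statement, so no lemma on real sequences is required.

Section~\ref{sec:prelim} fixes the notation and the problem.
Section~\ref{sec:alg} recalls the algorithms and proves the estimate.
Section~\ref{sec:conv} proves the main theorem and its Hilbert space form.
Section~\ref{sec:comp} compares the proof with the existing ones, and Section~\ref{sec:concl} sums up.

\section{Mathematical Preliminaries}\label{sec:prelim}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\real^N$, and $\nat:=\{1,2,\ldots\}$.
For a convex function $\varphi:\real^N\to\real$, the \emph{subdifferential} $\partial\varphi(x)$ consists of the vectors $g$ with $\langle y-x,g\rangle\le\varphi(y)-\varphi(x)$ for every $y$.
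It is never empty.
The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and fixes each point of $C$.
Hence, $\|P_C(x)-y\|\le\|x-y\|$ whenever $y\in C$.
See \cite{bc} for these standard facts.

\subsection{Main Problem}
Given continuous convex functions $f_1,\ldots,f_K:\real^N\to[0,\infty)$ and a nonempty closed convex set $C\subset\real^N$, the problem of \cite{hi} is to
\begin{align}\label{eq:main}
\text{minimize } f(x):=\sum_{i=1}^Kf_i(x)\quad\text{subject to } x\in C.
\end{align}
We keep its two standing assumptions.

\begin{assum}[Subgradient Boundedness]\label{as:bdd}
For each $i$, there is $M_i\in(0,\infty)$ with $\|g\|\le M_i$ for all $x\in C$ and $g\in\partial f_i(x)$.
Put $M:=\sum_{i=1}^KM_i$.
\end{assum}

\begin{assum}[Existence of Optimal Solution]\label{as:sol}
The set $S:=\argmin_{x\in C}f(x)$ is nonempty.
Put $f^\star:=\min_{x\in C}f(x)$.
\end{assum}

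Taking any $g\in\partial f_i(x)$ and applying the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:lip}
f_i(z)\ge f_i(x)-M_i\|z-x\|\quad(x,z\in C).
\end{align}

\section{The Algorithms and their Common Fundamental Property}\label{sec:alg}
Both algorithms receive a point $x_1\in C$ and step-ranges $[\lo_n,\hi_n]\subset(0,\infty)$.
Iteration $n$ consists of the steps
\begin{align*}
y_{n,i}:=P_C(z_{n,i}-\lambda_{n,i}g_{n,i})\quad(i=1,2,\ldots,K),
\end{align*}
where $g_{n,i}\in\partial f_i(z_{n,i})$ and $\lambda_{n,i}\in[\lo_n,\hi_n]$ are arbitrary.
In particular, any line search within the step-range is allowed.
The algorithms differ in the starting points $z_{n,i}$ and in how they form $x_{n+1}$.

\subsection{Incremental Subgradient Algorithm}
Here, each step starts where the previous one ended.
\begin{alg}[{\cite[Algorithm~1]{hi}}]\label{alg:inc}
Take $z_{n,1}:=x_n$, $z_{n,i}:=y_{n,i-1}$ for $i\ge2$, and $x_{n+1}:=y_{n,K}$.
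\end{alg}

\subsection{Parallel Subgradient Algorithm}
Here, the steps are independent of one another.
\begin{alg}[{\cite[Algorithm~2]{hi}}]\label{alg:par}
Take $z_{n,i}:=x_n$ for all $i$, and $x_{n+1}:=\frac1K\sum_{i=1}^Ky_{n,i}$.
\end{alg}

\subsection{One Estimate for Both Algorithms}
All the points $x_n$, $y_{n,i}$, and $z_{n,i}$ lie in $C$.
Set $\alpha:=1$ for Algorithm~\ref{alg:inc} and $\alpha:=1/K$ for Algorithm~\ref{alg:par}.

\begin{lem}[Fundamental Property of Algorithms~\ref{alg:inc} and \ref{alg:par}]\label{lem:one}
For every $y\in C$ and $n\in\nat$,
\begin{align*}
\|x_{n+1}-y\|^2-\|x_n-y\|^2
\le\alpha\bigl(2\hi_nf(y)-2\lo_nf(x_n)+3\hi_n^2M^2\bigr).
\end{align*}
\end{lem}
\begin{proof}
Step $i$ has length $\|y_{n,i}-z_{n,i}\|\le\hi_nM_i$, so every $z_{n,i}$ lies within $\hi_nM$ of $x_n$.
Therefore,
\begin{align*}
\|y_{n,i}-y\|^2-\|z_{n,i}-y\|^2
&\le2\lambda_{n,i}\langle y-z_{n,i},g_{n,i}\rangle+\hi_n^2M_i^2\\
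&\le2\hi_nf_i(y)-2\lo_nf_i(z_{n,i})+\hi_n^2M_i^2\\
&\le2\hi_nf_i(y)-2\lo_nf_i(x_n)+3\hi_n^2MM_i.
\end{align*}
The first line drops $P_C$ and expands the square, the second uses the subgradient inequality and $f_i\ge0$, and the third uses \eqref{eq:lip}, $\lo_n\le\hi_n$, and $M_i\le M$.

Sum over $i$ and multiply by $\alpha$.
The left side becomes at least $\|x_{n+1}-y\|^2-\|x_n-y\|^2$, by telescoping for Algorithm~\ref{alg:inc} and by the convexity of $\|\cdot\|^2$ for Algorithm~\ref{alg:par}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Sequence Convergence Theorem}
We need three of the four conditions in \cite[Assumption~3]{hi}.

\begin{assum}[Step-Ranges]\label{as:step}
\begin{align*}
\sum_{n=1}^\infty\hi_n=\infty,\quad
\sum_{n=1}^\infty\hi_n^2<\infty,\quad
\sum_{n=1}^\infty(\hi_n-\lo_n)<\infty.
\end{align*}
\end{assum}

The omitted condition is $\lo_n/\hi_n\to1$, which does not follow from the others.
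For example, take $\hi_n:=1/n$, with $\lo_n:=1/(2n)$ when $n$ is a perfect square and $\lo_n:=1/n$ otherwise.
Thus, the next theorem contains \cite[Theorem~1]{hi} and is slightly more general.

\begin{thm}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{as:bdd}--\ref{as:step}, every sequence $\{x_n\}$ produced by Algorithm~\ref{alg:inc} or \ref{alg:par} converges to a solution of Problem~\eqref{eq:main}.
\end{thm}
\begin{proof}
By Assumption~\ref{as:step}, $\sum_k\lo_k=\infty$, and the tails $r_m:=\alpha\sum_{k\ge m}\bigl(2(\hi_k-\lo_k)f^\star+3\hi_k^2M^2\bigr)$ tend to zero.
For $y\in S$ and $m\le n$, summing Lemma~\ref{lem:one} over the iterations $m,\ldots,n-1$ gives
\begin{align}\label{eq:key}
\|x_n-y\|^2+2\alpha\sum_{k=m}^{n-1}\lo_k\bigl(f(x_k)-f^\star\bigr)\le\|x_m-y\|^2+r_m.
\end{align}
Every term on the left is nonnegative.

With $m=1$, inequality \eqref{eq:key} shows that $\{x_n\}$ is bounded and that $\sum_k\lo_k(f(x_k)-f^\star)<\infty$.
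Since $\sum_k\lo_k=\infty$, some subsequence satisfies $f(x_{m_j})\to f^\star$.
By boundedness, we may take it to converge to a point $u$.
Then $u\in S$, because $C$ is closed and $f$ is continuous.

With $m=m_j$ and $y=u$, inequality \eqref{eq:key} shows that
\begin{align*}
\sup_{n\ge m_j}\|x_n-u\|^2\le\|x_{m_j}-u\|^2+r_{m_j}\to0\quad(j\to\infty).
\end{align*}
Hence, $x_n\to u$.
\end{proof}

\subsection{Weak Convergence in a Hilbert Space}
The proof of the main theorem is now finished.
This subsection covers the form of the theorem stated in an earlier version \cite{hi0} of \cite{hi}, where the space is a Hilbert space and the convergence is weak.
There, we need \emph{every} weak cluster point $w$ to be optimal.
Indeed, the last step of the proof in \cite{hi0} uses the existence of $\lim_n\|x_n-w\|$, which had been established only for $w\in S$.
It suffices to show that $f(x_n)\to f^\star$, as is done in \cite{ais} for the projected subgradient method.
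We get this by squaring the optimality gap, a device that Bottou \cite{bottou} applies to gradient norms.

\begin{prop}[Weak Convergence]
Replace $\real^N$ by a real Hilbert space.
Under Assumptions~\ref{as:bdd}--\ref{as:step}, $f(x_n)\to f^\star$ and $\{x_n\}$ converges weakly to a point of $S$.
\end{prop}
\begin{proof}
The facts in Section~\ref{sec:prelim} hold for continuous convex functions on a Hilbert space \cite{bc}, so Lemma~\ref{lem:one} and \eqref{eq:key} remain valid.
Put $h_n:=f(x_n)-f^\star\ge0$.
As before, $\{x_n\}$ is bounded, $\sum_k\lo_kh_k<\infty$, and $h_{m_j}\to0$ along a subsequence.
By \eqref{eq:lip}, $\{h_n\}$ is bounded, so Assumption~\ref{as:step} also gives $\sum_k\hi_kh_k<\infty$.

Both algorithms satisfy $\|x_{k+1}-x_k\|\le\hi_kM$, so $h_{k+1}\le h_k+\hi_kM^2$ by \eqref{eq:lip}.
Squaring and summing, we obtain
\begin{align*}
\sup_{n\ge m_j}h_n^2\le h_{m_j}^2+\sum_{k\ge m_j}\bigl(2M^2\hi_kh_k+M^4\hi_k^2\bigr)\to0\quad(j\to\infty).
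\end{align*}
Thus, $f(x_n)\to f^\star$.
The sets $\{x\in C:f(x)\le f^\star+\varepsilon\}$ $(\varepsilon>0)$ are closed and convex, hence weakly closed.
Therefore, every weak cluster point of $\{x_n\}$ lies in $S$.

For $y\in S$, inequality \eqref{eq:key} gives $\limsup_n\|x_n-y\|\le\liminf_m\|x_m-y\|$, so $\|x_n-y\|$ converges.
If $u$ and $v$ are weak cluster points, it follows that
\begin{align*}
2\langle x_n,u-v\rangle=\|x_n-v\|^2-\|x_n-u\|^2+\|u\|^2-\|v\|^2
\end{align*}
converges.
Hence, $\langle u,u-v\rangle=\langle v,u-v\rangle$, that is, $u=v$ (this is Opial's argument \cite{opial}).
A bounded sequence with only one weak cluster point converges weakly to it.
\end{proof}

\section{Comparison with the Existing Proofs}\label{sec:comp}
Table~\ref{tbl:comp} sets the proof of Theorem~\ref{thm:main} beside the original proof and the proof in \cite{rnv}, which is the closest in structure among those discussed above.
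The latter also handles stochastic errors, which we do not consider.

\begin{table}[htbp]
\caption{Ingredients of the three proofs}\label{tbl:comp}
\footnotesize
\begin{tabular}{llll}
\toprule
 & Reference~\cite{hi} & Reference~\cite{rnv} & This paper\\
\midrule
Algorithms & both & incremental & both\\
Step-ranges & with ratio condition & no & yes\\
Distance estimates & two & one & one\\
Drift within a cycle & double-sum identity & double-sum identity & one radius\\
Optimal cluster point & separate lemma & Robbins--Siegmund & \eqref{eq:key}, $m=1$\\
Whole sequence & quoted lemma & Robbins--Siegmund & \eqref{eq:key}, $m=m_j$\\
\bottomrule
\end{tabular}
\end{table}

One could also shorten \cite{hi} by feeding its first two lemmas into the deterministic Robbins--Siegmund lemma.
That proof would still contain two distance estimates, the double sum, and a quoted convergence lemma, all of which are avoided here.
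The price is the factor $3$ in Lemma~\ref{lem:one}, where \cite{hi} has $1$.
This factor would enlarge the constants in convergence rates, but it has no effect on Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:concl}
We proved the convergence theorem of Hishinuma and Iiduka for both of their algorithms, without the ratio condition on the step-ranges.
The proof bounds one step by a quantity that depends on neither its starting point nor its chosen learning rate, sums this bound, and uses the resulting inequality twice.
The same inequality also leads to weak convergence in a Hilbert space.

\end{document}
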